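# A Short Proof of Learnability for Multi-Facility Generalized Median Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Golowich, Narasimhan and Parkes [2018] show that multi-facility generalized median rules are PAC learnable over product distributions. Their argument passes through projected function classes, pseudo-dimension bounds and a uniform convergence theorem for product measures. We give a short proof that needs none of these tools. It rests on one observation: a rule built from minima and maxima cannot move a facility farther than the agents' peaks have moved. The proof also improves the sample bound. For $n$ agents, $\lceil 8n^2\epsilon^{-2}\ln(2/\delta)\rceil$ samples suffice, whatever the number of facilities.

## 1 Introduction

A planner who locates public facilities often cannot use payments, and must rely on the location rule itself to keep agents truthful. On a line, the standard rules for this purpose are the *generalized median rules* of Moulin [1980]. Running one such rule per facility gives a strategy-proof mechanism for $K$ facilities.

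Deterministic strategy-proof mechanisms for several facilities have poor worst-case guarantees [Fotakis and Tzamos, 2014]. Golowich *et al.* [2018] therefore propose to learn a mechanism with low expected social cost from samples. Their main theorem (their Theorem 2) states that multi-facility generalized median rules, which have $K2^n$ parameters, are PAC learnable over product distributions from

$$O\left(\frac{n^2(K^2\log^2K+n^2)}{\epsilon^2}\,\log\frac{n^3(K\log K+n)}{\epsilon\delta}\right) \tag{1}$$

samples.

The proof they sketch has four stages. For each pair of agents, it shows that the cost of one is piecewise linear in the report of the other, and counts the pieces. It bounds the pseudo-dimension of each resulting function class. It applies the uniform convergence theorem for pseudo-dimension [Anthony and Bartlett, 2009]. Finally, it combines these bounds using a theorem of Cai and Daskalakis [2017].

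We show that the complexity of the class need not be measured at all. We make two contributions:

- We prove the theorem from first principles, with a sample bound that is independent of $K$ and has no logarithmic factor in $n$ or $1/\epsilon$ (Section 3). The estimation errors of all rules are bounded by a single random variable, an average of binomial deviations.
- We observe that the same proof covers subclasses of rules, weighted social cost, and costs that are Lipschitz functions of distance (Section 4).

### 1.1 Related Work

The closest work is that of Golowich *et al.* [2018], and we know of no other proof of their theorem. Our learner is the one implicit in their argument: it optimizes against the product of the empirical marginals, as in Cai and Daskalakis [2017]. The plan of deriving learnability from robustness to errors in the distribution also appears, for auctions, in that paper and in Brustle *et al.* [2020].

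Guo *et al.* [2021] analyze the same learner without complexity measures. Their bound for finite supports, applied after rounding the peaks, grows as $\epsilon^{-3}$ and so does not give (1). Holzman *et al.* [2026] study uniform estimation on product spaces through the VC dimension along axis-parallel lines. In facility location, Auricchio and Zhang [2024] use Wasserstein distances to study percentile rules and their stability, for many identically distributed agents.

Our probabilistic tools are classical. The quantile coupling and the formula for its cost are the one-dimensional description of the Wasserstein distance [Vallender, 1974]. Deviation bounds for empirical measures in this distance are well known [Boissard, 2011; Bobkov and Ledoux, 2019], and we derive the one we need. Our contribution is to notice that these facts, with the Lipschitz property of minima and maxima, already prove the theorem.

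## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of agents. Agent $i$ has a *peak* $x_i\in[0,1]$, and her cost is the distance from $x_i$ to the nearest facility. Since the peak determines her utility, we identify a profile with $x\in[0,1]^n$. A *mechanism* is a map $f=(f_1,\dots,f_K):[0,1]^n\to[0,1]^K$. Its *social cost* at $x$, and its expected social cost under a distribution $\mathcal D$, are

$$c_f(x)=\frac1n\sum_{i=1}^n\min_{1\le k\le K}|x_i-f_k(x)|,\qquad g_{sc}(f;\mathcal D)=\mathbb E_{x\sim\mathcal D}[c_f(x)].$$

Throughout, $\mathcal D=\prod_i\mathcal D_i$ is a product distribution. Its marginals are arbitrary: they may differ from one another and may have atoms. The learner sees i.i.d. profiles $x^{(1)},\dots,x^{(R)}$ from $\mathcal D$. Let $\widehat{\mathcal D}_i$ put mass $1/R$ on each of $x_i^{(1)},\dots,x_i^{(R)}$, and let $\widehat{\mathcal D}=\prod_i\widehat{\mathcal D}_i$. We write $F_i$ and $\widehat F_i$ for the cumulative distribution functions of $\mathcal D_i$ and $\widehat{\mathcal D}_i$.

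Besides the inequalities of Jensen and Markov, we use the following case of Hoeffding's lemma [Hoeffding, 1963]. If $B$ is a Bernoulli variable with mean $p$, then

$$\mathbb E\,e^{\theta(B-p)}\le e^{\theta^2/8}\qquad\text{for all }\theta\in\mathbb R. \tag{2}$$

Indeed, the logarithm of the left side has value and derivative zero at $\theta=0$, and its second derivative is $q(1-q)\le 1/4$, where $q=pe^\theta/(1-p+pe^\theta)$.

## 3 Learnability of Generalized Median Rules

We use the class of mechanisms and the notion of learning of Golowich *et al.* [2018].

**Definition 1** (Multi-facility generalized median rules). *The class $\mathcal M_{GM}$ consists of the mechanisms of the form*

$$f_k(x)=\min_{S\subseteq N}\ \max\big(\{a_S^k\}\cup\{x_i:i\in S\}\big),\qquad k=1,\dots,K,$$

*with parameters $a^k_S\in[0,1]$.*

**Definition 2** (PAC learnability). *A class $\mathcal M$ is PAC learnable over product distributions with $R=\mathrm{poly}(1/\epsilon,1/\delta)$ samples if some algorithm has the following guarantee for all $\epsilon>0$, $\delta\in(0,1)$ and product distributions $\mathcal D$. Given $R$ samples from $\mathcal D$, it returns $\widehat f\in\mathcal M$ such that, with probability at least $1-\delta$,*

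$$g_{sc}(\widehat f;\mathcal D)\le\inf_{f\in\mathcal M}g_{sc}(f;\mathcal D)+\epsilon.$$

Our learner returns a rule $\widehat f\in\mathcal M_{GM}$ that minimizes $g_{sc}(\,\cdot\,;\widehat{\mathcal D})$. A minimizer exists because this objective is continuous in the parameters, which range over a compact cube.

**Theorem 1.** *For all $n$ and $K$, the class $\mathcal M_{GM}$ is PAC learnable over product distributions with any number of samples*

$$R\ \ge\ \frac{8n^2}{\epsilon^2}\ln\frac2\delta.$$

*Proof.* We bound the error of the learner in terms of

$$\Delta=\frac1n\sum_{i=1}^n\int_0^1|\widehat F_i(t)-F_i(t)|\,dt.$$

**Step 1: Nearby profiles have nearby costs.** If each argument of a minimum or maximum changes by at most $s$, then its value changes by at most $s$. So if every peak moves by at most $s$, then every facility moves by at most $s$, and every agent's distance to her nearest facility changes by at most $2s$. Hence, for all $f\in\mathcal M_{GM}$ and all profiles $x,y$,

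$$|c_f(x)-c_f(y)|\le 2\max_i|x_i-y_i|\le2\sum_i|x_i-y_i|. \tag{3}$$

**Step 2: The learner loses at most $4n\Delta$.** Fix the sample. Draw $V_1,\dots,V_n$ independently and uniformly from $(0,1)$, and set

$$X_i=\min\{t:F_i(t)\ge V_i\},\qquad Y_i=\min\{t:\widehat F_i(t)\ge V_i\}.$$

Then $X_i\le t$ exactly when $V_i\le F_i(t)$, and $Y_i\le t$ exactly when $V_i\le\widehat F_i(t)$. Since $\mathcal D$ and $\widehat{\mathcal D}$ are products, $X\sim\mathcal D$ and $Y\sim\widehat{\mathcal D}$. Moreover,

$$\mathbb E|X_i-Y_i|=\int_0^1\Pr[\text{exactly one of }X_i,Y_i\text{ is at most }t]\,dt=\int_0^1|\widehat F_i(t)-F_i(t)|\,dt.$$

Applying (3) to $X,Y$ and taking expectations gives

$$|g_{sc}(f;\mathcal D)-g_{sc}(f;\widehat{\mathcal D})|\le2n\Delta\qquad\text{for all }f\in\mathcal M_{GM}. \tag{4}$$

Therefore, for every $f\in\mathcal M_{GM}$,

$$g_{sc}(\widehat f;\mathcal D)\le g_{sc}(\widehat f;\widehat{\mathcal D})+2n\Delta\le g_{sc}(f;\widehat{\mathcal D})+2n\Delta\le g_{sc}(f;\mathcal D)+4n\Delta. \tag{5}$$

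**Step 3: $\Delta$ is small.** Now let the sample be random, and let $\lambda>0$. For fixed $i$ and $t$, the value $\widehat F_i(t)$ is an average of $R$ independent Bernoulli variables with mean $F_i(t)$. Using $e^{|z|}\le e^z+e^{-z}$ and (2) with $\theta=\pm\lambda/R$, we get $\mathbb E\,e^{\lambda|\widehat F_i(t)-F_i(t)|}\le2e^{\lambda^2/(8R)}$. As $\Delta$ is an average over $i$ and $t$, Jensen's inequality gives

$$\mathbb E\,e^{\lambda\Delta}\le\frac1n\sum_{i=1}^n\int_0^1\mathbb E\,e^{\lambda|\widehat F_i(t)-F_i(t)|}\,dt\le2e^{\lambda^2/(8R)}.$$

By Markov's inequality with $\lambda=R\epsilon/n$,

$$\Pr[4n\Delta>\epsilon]\le2\exp\Big(\frac{\lambda^2}{8R}-\frac{\lambda\epsilon}{4n}\Big)=2\exp\Big(-\frac{R\epsilon^2}{8n^2}\Big)\le\delta.$$

Together with (5), this proves the theorem. □

**Comparison with the original bound.** Golowich *et al.* define social cost as an average over agents, as we do, but their proof sketch works with the sum. Theorem 1 implies (1) under either reading. For the sum, replacing $\epsilon$ by $\epsilon/n$ gives $\lceil 8n^4\epsilon^{-2}\ln(2/\delta)\rceil$ samples. For $n\ge2$ this is within (1), whose first factor is at least $n^4/\epsilon^2$ and whose logarithm is at least $\log(2/\delta)$. For $n=1$ no samples are needed, since placing a facility at the only peak has zero cost. Inequality (4) and Step 3 also give uniform convergence over the whole class.

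**A finite search.** Neither theorem bounds the running time, but the learner can be taken to be a finite search. As in Step 1, changing each parameter by at most $\eta$ changes $c_f$ by at most $\eta$. Searching only over parameters on a grid of spacing at most $\epsilon/2$ therefore adds at most $\epsilon/2$ to the right side of (5). Taking four times as many samples makes $4n\Delta\le\epsilon/2$ with probability at least $1-\delta$, so the total loss is again at most $\epsilon$.

## 4 Extensions to Other Classes and Objectives

The proof uses the form of the rules and of the objective only through (3). This has two immediate consequences.

**Subclasses.** Since (4) holds for all rules at once, every nonempty subclass of $\mathcal M_{GM}$ is learnable from $O(n^2\epsilon^{-2}\log(2/\delta))$ samples. It suffices to minimize $g_{sc}(\,\cdot\,;\widehat{\mathcal D})$ over the subclass to within $\epsilon/2$. Examples are the unanimous rules, the anonymous rules, and the rules represented by the MoulinNet architecture of Golowich *et al.* with values $a_S^k\in[0,1]$.

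**Weighted and nonlinear costs.** Consider the objective

$$c_f(x)=\sum_i w_i\,\phi_i\big(\min_k|x_i-f_k(x)|\big),$$

where the weights $w_i\ge0$ sum to one and each $\phi_i$ is $L$-Lipschitz. Then (3) holds with $2L$ in place of $2$, so any $R\ge8L^2n^2\epsilon^{-2}\ln(2/\delta)$ suffices.

## 5 Conclusion

Generalized median rules are learnable because their social costs share a Lipschitz constant, and a product distribution can be estimated one marginal at a time. The numbers of parameters, linear pieces and facilities play no role. We have not tried to optimize the dependence on $n$, and our argument does not address whether a near-optimal rule can be found in polynomial time.

## References

[Anthony and Bartlett, 2009] Martin Anthony and Peter L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 2009.

[Auricchio and Zhang, 2024] Gennaro Auricchio and Jie Zhang. The k-facility location problem via optimal transport: A Bayesian study of the percentile mechanisms. *arXiv:2407.06398*, 2024.

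[Bobkov and Ledoux, 2019] Sergey Bobkov and Michel Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society*, 261(1259), 2019.

[Boissard, 2011] Emmanuel Boissard. Simple bounds for the convergence of empirical and occupation measures in 1-Wasserstein distance. *Electronic Journal of Probability*, 16:2296–2333, 2011.

[Brustle *et al.*, 2020] Johannes Brustle, Yang Cai, and Constantinos Daskalakis. Multi-item mechanisms without item-independence: Learnability via robustness. In *Proceedings of the 21st ACM Conference on Economics and Computation*, 2020.

[Cai and Daskalakis, 2017] Yang Cai and Constantinos Daskalakis. Learning multi-item auctions with (or without) samples. In *Proceedings of the 58th IEEE Symposium on Foundations of Computer Science*, 2017.

[Fotakis and Tzamos, 2014] Dimitris Fotakis and Christos Tzamos. On the power of deterministic mechanisms for facility location games. *ACM Transactions on Economics and Computation*, 2(4):15, 2014.

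[Golowich *et al.*, 2018] Noah Golowich, Harikrishna Narasimhan, and David C. Parkes. Deep learning for multi-facility location mechanism design. In *Proceedings of the 27th International Joint Conference on Artificial Intelligence*, pages 261–267, 2018.

[Guo *et al.*, 2021] Chenghao Guo, Zhiyi Huang, Zhihao Gavin Tang, and Xinzhi Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. In *Proceedings of the Conference on Learning Theory*, 2021.

[Hoeffding, 1963] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[Holzman *et al.*, 2026] Ron Holzman, Shay Moran, and Alexander Shlimovich. Uniform laws of large numbers in product spaces. *arXiv:2603.24493*, 2026.

[Moulin, 1980] Hervé Moulin. On strategy-proofness and single peakedness. *Public Choice*, 35(4):437–455, 1980.

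[Vallender, 1974] S. S. Vallender. Calculation of the Wasserstein distance between probability distributions on the line. *Theory of Probability and Its Applications*, 18(4):784–786, 1974.
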